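\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\oA}{\overline{\mathcal A}}

\title{\bf Optimal Without Rewards: What the Stationary Distribution Reveals in Mean-Field Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of mean-field proximal policy optimization scores a policy by its value from a population drawn from the stationary distribution of the optimal policy. We ask how much this initial population gives away. We study finite-state agents that follow a common local rule at each step and whose mean-field dynamics contract. For generic such dynamics, and in particular for almost every kernel of non-interacting agents, \emph{one policy has optimality gap zero for every reward}. It reads the past actions off the current population and continues them. For $N$ agents and separated dynamics, the best gap attainable over Lipschitz rewards, with no knowledge of the reward, is $(\log N)^{-1/\max\{D,1\}+o(1)}$, where $D$ is the box dimension of the attractor. The same memory makes the concentrability coefficient of the theory infinite in the mean-field limit. For $N$ agents it grows polynomially, and we determine its worst case up to logarithmic factors.
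\end{abstract}

\section{Introduction}

Mean-field models make multi-agent reinforcement learning (MARL) tractable by replacing many homogeneous agents with their distribution. A cooperative team then becomes a Markov decision process (MDP) whose state is a population \citep{carmona,motte}. \citet{li} derive such an MDP from permutation invariance. At each step, one map from local states to local actions is selected, and all agents apply it. Their algorithm, MF-PPO, is shown to approach the optimum at rate $K^{-1/2}$ in $K$ iterations.

The stationary distribution $\nu^*$ of the optimal policy enters this guarantee twice. Performance is measured by $\cL(\pi)=\EE_{\nu^*}V^\pi$, and estimation errors are multiplied by a concentrability coefficient $\psi_k^*$ that compares $\nu^*$ with the stationary distribution of the $k$-th iterate. Both come from single-agent theory \citep{liu}, and the same objective is used for policy mirror descent \citep{lan}. In a small MDP, one draw from $\nu^*$ says little about the optimal policy. In a mean-field MDP, one draw is a whole population that the optimal policy has shaped. \emph{How much does this population reveal about the policy that produced it?}

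We show that it can reveal everything needed to act optimally. Each agent forgets the past geometrically fast, but the population stores the past actions in its successive digits. We obtain three results.
\begin{itemize}
\item For generic contracting dynamics, a single policy $\pi^\dagger$ satisfies $\cL(\pi^\dagger)=\cL(\pi^*)$ for every reward, every discount factor and every deterministic optimal policy $\pi^*$ (Theorem~\ref{thm:limit}). This holds even when many action histories lead to the same population.
\item With $N$ agents, the population stores about $\log N$ actions. When the population determines the last action, we find the minimax gap of reward-independent policies up to powers of $\log\log N$ (Theorem~\ref{thm:rate}).
\item Unless all actions share a fixed population, $\psi_k^*$ is infinite in the mean-field limit for every reward and deterministic optimal policy. Its worst case with $N$ agents is a power of $N$, governed by a fractal dimension (Theorem~\ref{thm:cover}).
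\end{itemize}

Several lines of work are related. Reward-free methods such as that of \citet{touati} prepare for all rewards, but must be told the reward before acting. Our policy is never told. \citet{wang} assume finite concentration coefficients over mean-field states. \citet{makkar} observe that, in finite-horizon mean-field games, different policies can give mutually singular Dirac laws for the population, and they use a model-dependent coefficient instead. In our setting, common randomization spreads the data over the whole attractor, and singularity persists. We know of no earlier reward-independent guarantee for $\cL$, and of no earlier growth rate for $\psi^*_k$.

Our tools have classical sources. The limiting chain is an iterated function system with place-dependent probabilities \citep{hutchinson,barnsley}. Universal prediction from an infinite past goes back to \citet{ornstein}, and our packing bound for nearest neighbors follows \citet{kulkarni}. The genericity proof adapts the covering argument of \citet{hochman} for analytic families to sequences of zero entropy. Perturbations that put periodic orbits of piecewise contractions in general position appear in \citet{jain}, and logarithmic forgetting times for exchangeable chains in \citet{crane}. The exponent in Theorem~\ref{thm:cover} is the Minkowski dimension of a measure \citep{falconer}, which \citet{barany} show to govern the cover time of the noiseless chaos game.

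\textbf{Notations.} $B(x,\epsilon)$ is an open ball. Positive constants $c,C$ may depend on the dynamics, the discount factor and a fixed data-collecting policy. They never depend on $N$ or on the reward. Statements about $N$ agents are for all sufficiently large $N$.

\section{Problem Setup}\label{sec:setup}

Let $\cS$ and $\mathcal A$ be the finite local state and action spaces. Let $\Delta$ be the simplex over $\cS$, of dimension $d=|\cS|-1\ge1$, and let $\Delta_N\subset\Delta$ be the set of empirical distributions of $N$ agents. As in \citet{li}, an action is a shared map $a\in\oA\subseteq\mathcal A^{\cS}$, where $|\oA|\ge2$. Given the population $x$ and the action $a$, agents move independently, and an agent at $s$ moves according to $P(\cdot|s,a(s),x)$. This defines a kernel $K_a(x,\cdot)$ on $\Delta_N$ with mean
\[
T_a(x)=\sum_{s\in\cS}x_s\,P(\cdot|s,a(s),x).
\]
The \emph{mean-field limit} is the MDP on $\Delta$ with transitions $X_{t+1}=T_{A_t}(X_t)$. \citet{li} also record the state of one tagged agent. We omit it, as it affects neither these dynamics nor a team reward.

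\begin{assumption}\label{ass}
The transition probabilities are positive and Lipschitz in $x\in\Delta$. For some norm in which $\Delta$ has diameter at most one, and some $0<\lambda\le\rho<1$,
\[
\lambda|x-y|\le|T_ax-T_ay|\le\rho|x-y|\qquad\text{for all }a,x,y.
\]
\end{assumption}

Assumption~\ref{ass} is in force throughout. We call agents \emph{non-interacting} if $P$ does not depend on $x$; the reward may still couple them arbitrarily. For such agents the assumption holds in total variation whenever the transition matrices are positive and invertible.

A policy is a Borel kernel $\pi(a|x)$. For a bounded Borel reward $r(x,a)$ and $\gamma\in(0,1)$, its value is $V^\pi(x)=(1-\gamma)\EE_x\sum_{t\ge0}\gamma^tr(X_t,A_t)$. Given a policy $\pi^*$ that is optimal from every state, and a stationary distribution $\nu^*$ of $\pi^*$, the objective is
\[
\cL(\pi)=\EE_{x\sim\nu^*}V^\pi(x).
\]
With $N$ agents, each policy has a unique stationary distribution $\nu_N^\pi$, which has full support. In the limit, our statements apply to every stationary distribution that exists.

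We write histories with the most recent action first. For a word $u=u_1\cdots u_n$, let $T_u=T_{u_1}\circ\dots\circ T_{u_n}$; to \emph{play} $u$ is to play $u_n$ first and $u_1$ last. For $w\in\cW=\oA^{\mathbb N}$, define
\[
\Pi(w)=\lim_{n\to\infty}T_{w_1\cdots w_n}(x),\qquad \Lambda=\Pi(\cW).
\]
The limit does not depend on $x$. The \emph{attractor} $\Lambda$ is compact and equals $\bigcup_aT_a\Lambda$. Let $M(\epsilon)$ be the largest size of a subset of $\Lambda$ with pairwise distances at least $\epsilon$. The box dimension is $D=\lim_{\epsilon\to0}\log M(\epsilon)/\log(1/\epsilon)$, when this limit exists.

\begin{proposition}\label{prop:shadow}
Let $(X_t,A_t)_{t\in\mathbb Z}$ be a trajectory under any nonanticipating control, and let $x_t=\Pi(A_{t-1},A_{t-2},\dots)$. In the mean-field limit, $X_t=x_t$. With $N$ agents, every finite set $J$ of times satisfies
\begin{equation}\label{eq:shadow}
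\EE\exp\Big(cN\sum_{t\in J}|X_t-x_t|^2\Big)\le2^{|J|}.
\end{equation}
For a trajectory started at time $0$, \eqref{eq:shadow} holds with $x_0=X_0$ and $x_{t+1}=T_{A_t}x_t$.
\end{proposition}

Thus the population is a function of the action history, up to noise of order $N^{-1/2}$. We now invert this function.

\section{Mean-Field Recall}\label{sec:algo}

Our policy, MF-Recall, decodes a history from the current population and then predicts its continuation. It uses no rewards and keeps no memory between steps.

\noindent$\bullet$ \textbf{Decoding.} The map $\Pi$ is often far from injective. However, deterministic policies produce only highly compressible histories, so it suffices to invert $\Pi$ on those. Let $\mathcal M$ be the countable family of finite-order Markov measures on $\cW$ with a uniform initial block and positive rational transition probabilities. Define the Borel sets
\[
Z(\mu,\beta,n_0)=\{w:\mu[w_1\cdots w_n]\ge e^{-\beta n}\text{ for all }n\ge n_0\},\qquad
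Z=\bigcap_{\beta>0}\ \bigcup_{\mu\in\mathcal M,\ n_0\ge1}Z(\mu,\beta,n_0).
\]
For $n\ge n_0$, the set $Z(\mu,\beta,n_0)$ has at most $e^{\beta n}$ prefixes of length $n$. Deleting the first symbol preserves $Z$, since $\mu[w_2\cdots w_n]\ge\mu[w_1\cdots w_n]$.

\begin{definition}
The dynamics are \emph{decodable} if $\Pi$ is injective on $Z$. They are \emph{separated} if $g=\min_{a\ne b}\operatorname{dist}(T_a\Lambda,T_b\Lambda)>0$.
\end{definition}

For separated dynamics, histories that first differ at position $i$ satisfy
\begin{equation}\label{eq:sep}
|\Pi(w)-\Pi(w')|\ge g\lambda^{i-1}.
\end{equation}
In particular, $\Pi$ is then injective on all of $\cW$.

\noindent$\bullet$ \textbf{Prediction.} Given a history $w$, we count what followed earlier occurrences of its most recent block:
\[
f(a|w)=\lim_{k\to\infty}\lim_{n\to\infty}
\frac{\#\{1\le j\le n:\ w_{j+1}\cdots w_{j+k}=w_1\cdots w_k,\ w_j=a\}}{\#\{1\le j\le n:\ w_{j+1}\cdots w_{j+k}=w_1\cdots w_k\}}.
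\]
If some limit is undefined, we let $f(\cdot|w)$ be uniform.

\begin{proposition}\label{prop:predict}
Consider a stationary trajectory of a policy $\pi$ in the mean-field limit, and let $W=(A_{-1},A_{-2},\dots)$. Then $f(\cdot|W)=\pi(\cdot|X_0)$ almost surely. If $\pi$ is deterministic, then also $W\in Z$ almost surely.
\end{proposition}

For decodable dynamics, define
\[
\pi^\dagger(\cdot|\Pi(w))=f(\cdot|w),
\]
where $w$ ranges over $\cW$ in the separated case and over $Z$ otherwise. At all other states, $\pi^\dagger$ is uniform. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Lusin--Souslin), so $\pi^\dagger$ is a policy.

\noindent$\bullet$ \textbf{Finitely many agents.} Only recent actions can now be decoded. Algorithm~\ref{alg} repeats the action taken at the closest recent population. It runs in time polynomial in $N$ and needs only approximate dynamics.

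\begin{algorithm}[htb]
\caption{MF-Recall with $N$ agents, $\pi_N^\dagger$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Require:} current population $X$; a fixed $p\in\Delta$; maps $\widehat T_a:\Delta\to\Delta$ with $\sup|\widehat T_a-T_a|\le N^{-1/3}$.
\STATE Set $k=\lceil\log N/\log(1/\rho)\rceil$ and $n=\lfloor\log N/(8\log(1/\lambda))\rfloor$.
\STATE Choose $u\in\oA^k$ minimizing $|\widehat T_u(p)-X|$.
\STATE Set $\widehat x_j=\widehat T_{u_{j+1}\cdots u_k}(p)$ for $0\le j\le n$.
\STATE Choose $j\in\{1,\dots,n\}$ minimizing $|\widehat x_0-\widehat x_j|$, and play $u_j$.
\end{algorithmic}
\end{algorithm}

For non-interacting agents, $T_a$ is linear. One reward-free transition per action from each vertex of $\Delta$ then supplies suitable maps $\widehat T_a$ with high probability, by Hoeffding's inequality.

\section{Global Optimality Without Rewards}\label{sec:theory}

\begin{theorem}[One policy for all rewards]\label{thm:limit}
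Consider the mean-field limit.
\begin{enumerate}
\item[(i)] Suppose the dynamics are decodable. For every deterministic policy $\pi$ and every stationary distribution $\nu$ of $\pi$, we have $\pi^\dagger=\pi$ $\nu$-almost everywhere. Hence
\[
\cL(\pi^\dagger)=\cL(\pi^*)
\]
for every reward, discount factor, deterministic optimal policy $\pi^*$ and stationary distribution $\nu^*$. For separated dynamics, $\pi$ and $\pi^*$ may be randomized.
\item[(ii)] Suppose the maps $T_a$ are real analytic near $\Delta$, and the points $T_a(p)$ are distinct for some $p\in\Delta$. Then the kernel $\theta P+(1-\theta)p$ is decodable for all $\theta\in(0,1]$ outside a set of Hausdorff dimension zero. It is separated for all small $\theta>0$.
\item[(iii)] For non-interacting agents, Lebesgue-almost every kernel satisfies Assumption~\ref{ass} and is decodable.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:limit} reads the population to infinite precision. To see what survives with $N$ agents, define
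\[
\cG_N=\inf_\pi\ \sup_{r,\pi^*}\ \{\cL(\pi^*)-\cL(\pi)\}.
\]
Here $r$ ranges over rewards with $|r|\le1$ that are $1$-Lipschitz in $x$, and $\pi^*$ ranges over the optimal policies for $r$ in the $N$-agent MDP. The policy $\pi$ is chosen before the reward.

\begin{theorem}[Minimax gap without rewards]\label{thm:rate}
For separated dynamics,
\[
c\sup_{1/\log N\le\epsilon\le1/2}\ \frac{\epsilon}{\log^2(1/\epsilon)}\min\Big\{1,\frac{M(\epsilon)}{\log N}\Big\}
\ \le\ \cG_N\ \le\ C\int_0^1\min\Big\{1,\frac{M(\epsilon)}{\log N}\Big\}\,d\epsilon,
\]
and Algorithm~\ref{alg} attains the upper bound. If $\Lambda$ has box dimension $D$, then
\[
\cG_N=(\log N)^{-1/\max\{D,1\}+o(1)}.
\]
If $D<1$, then $\cG_N=\Theta(1/\log N)$.
\end{theorem}

The upper bound also holds in the observation model of \citet{li}, where the population is infinite and the policy sees $N$ sampled agents per step.

We turn to the second role of $\nu^*$. Call $\pi$ \emph{regular} if it is Lipschitz in $x$ and all its action probabilities are at least some $\delta>0$. Energy-based policies with Lipschitz energies are regular. A regular policy has a unique stationary distribution $\nu^\pi$ in the limit \citep{barnsley}. For a deterministic optimal policy with actions $a^*(x)$, the coefficient of \citet{li} at the iterate $\pi$ is
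\[
(\psi^*)^2=\int\Big(\frac{d\nu^*}{d\nu^\pi}\Big)^2\Big(\frac1{\pi(a^*(x)|x)}-1\Big)\,d\nu^\pi,
\]
read as infinite if the density does not exist. The second factor lies in $[\delta,1/\delta]$. Every deterministic policy $\pi'$ is the unique optimal policy for the reward $\mathbf 1\{a=\pi'(x)\}$. With $N$ agents, the worst case of $(\psi^*)^2$ is therefore, up to constants,
\[
\cC_N(\pi)=\max_{\pi'\text{ deterministic}}\ \sum_{x\in\Delta_N}\frac{\nu_N^{\pi'}(x)^2}{\nu_N^\pi(x)}.
\]

\begin{theorem}[Growth of concentrability]\label{thm:cover}
Suppose $\Lambda$ is not a single point. Let $\pi$ be regular, and put $m(\epsilon)=\inf_{x\in\Lambda}\nu^\pi(B(x,\epsilon))$.
\begin{enumerate}
\item[(i)] In the mean-field limit, every stationary distribution of every deterministic policy is singular with respect to $\nu^\pi$.
\item[(ii)] With $N$ agents,
\[
\frac{(\log N)^{-C}}{m(N^{-1/2})}\le\cC_N(\pi)\le\frac{C}{m(N^{-1/2})}.
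\]
Moreover, $N^c\le\cC_N(\pi)\le N^C$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cover} needs neither separation nor decodability. If the Minkowski dimension $D_\pi=\lim_{\epsilon\to0}\log m(\epsilon)/\log\epsilon$ exists, it gives $\cC_N(\pi)=N^{D_\pi/2+o(1)}$.

\textbf{\textit{Proof Sketch.}} Under a deterministic policy, the past actions determine the population, which determines the next action. The action process thus has zero entropy. There are only subexponentially many such histories, and each pair of them collides at a bounded number of parameters $\theta$. This gives Theorem~\ref{thm:limit}.

For Theorem~\ref{thm:rate}, a stationary sequence in $\Lambda$ is $\epsilon$-far from all of its last $n$ values with probability at most $M(\epsilon)/n$. Copying the action of the nearest one is nearly optimal, and contraction keeps the errors from accumulating. For the lower bound, we hide independent optimal actions in many small balls. The optimal policy visits each ball only after the population has forgotten the previous visit.

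For Theorem~\ref{thm:cover}, a local limit theorem compares the two stationary distributions near $\Lambda$, and a last-exit decomposition handles the remaining states. Complete proofs are in the appendix.

\section{Examples}

Take $q$ states and $q$ actions. Under action $a$, each agent keeps its state with probability $\rho$ and otherwise redraws it from $p_a$, where the $p_a$ are positive and affinely independent. Then $T_a(x)=\rho x+(1-\rho)p_a$, and the barycentric coordinate of $\Pi(w)$ at $p_a$ is
\begin{equation}\label{eq:bary}
(1-\rho)\sum_{j\ge1}\rho^{j-1}\mathbf 1\{w_j=a\}.
\end{equation}
Put $D_0=\log q/\log(1/\rho)$.

\textbf{The rate without rewards.} If $\rho<1/2$, then \eqref{eq:bary} exceeds $1/2$ exactly when $w_1=a$. The dynamics are separated and $D=D_0$. Both regimes of Theorem~\ref{thm:rate} occur once $q\ge3$.

\textbf{Concentrability.} Let $\pi$ be uniform, as at the start of MF-PPO, and let $\rho\in(0,1)$ be arbitrary. Each word of length $n$ has probability $q^{-n}$. By \eqref{eq:bary}, a population within $c\rho^n$ of $p_a$ has $w_1=\dots=w_n=a$. Hence $m(\epsilon)=\Theta(\epsilon^{D_0})$ and $\cC_N(\pi)=N^{D_0/2+o(1)}$. With two states and $\rho=0.99$, the exponent exceeds $34$, although there are only $N+1$ populations.

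\textbf{Exceptional parameters exist.} Let $q=2$. By \eqref{eq:bary}, decodability depends only on $\rho$. Theorem~\ref{thm:limit}(ii) gives it for all $\rho$ outside a set of dimension zero, even though $T_0\Lambda$ and $T_1\Lambda$ are overlapping intervals when $\rho>1/2$. At $\rho=(\sqrt5-1)/2$, however, the identity $1=\rho+\rho^2$ gives $T_{100}=T_{011}$. Two cycles of length three then leave $(p_0+p_1)/2$ by different actions. For each cycle, take the reward that charges one unit for departing from it. Every policy has gap at least $(1-\gamma)/6$ for one of these two rewards. So the exceptional set cannot be removed.

\section{Conclusion}

For generic contracting mean-field dynamics, the objective $\cL$ can be maximized without observing a reward, while the coefficient used to bound its gap is infinite. Both facts reflect a population's memory of its past actions. They concern the guarantee, and do not show that MF-PPO performs badly. Nor is $\pi^\dagger$ a good controller from an initial population chosen independently of the reward. They indicate that mean-field guarantees should be stated for such initial populations, with a notion of coverage that uses the function class. Our results assume contraction and no common environmental noise. The finite-$N$ rate without separation remains open.

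\appendix

\section{Proofs in Section \ref{sec:setup}}

\begin{proof}[Proof of Proposition \ref{prop:shadow}]
Let $\xi_t=X_t-T_{A_{t-1}}X_{t-1}$. Contraction gives $|X_t-x_t|\le\sum_{i\ge0}\rho^i|\xi_{t-i}|$, which vanishes in the mean-field limit. By Cauchy--Schwarz,
\[
(1-\rho)^2\sum_{t\in J}|X_t-x_t|^2\le\sum_i\omega_i|\xi_i|^2,\qquad \omega_i=(1-\rho)\sum_{t\in J,\,t\ge i}\rho^{t-i}.
\]
Here $0\le\omega_i\le1$ and $\sum_i\omega_i=|J|$. Given the past, $\xi_i$ is an average of $N$ independent, bounded, centered vectors. By Hoeffding's inequality, $e^{c_1N|\xi_i|^2}$ has conditional mean at most $2$ for some $c_1>0$. By Jensen's inequality, $e^{c_1\omega_iN|\xi_i|^2}$ has conditional mean at most $2^{\omega_i}$. Successive conditioning and monotone convergence give \eqref{eq:shadow}. For a trajectory started at time $0$, put $\xi_i=0$ for $i\le0$.
\end{proof}

We record three more properties of the $N$-agent system.

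\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $K_a(x,z)\le CN^{-d/2}$. For each fixed $R$, we have $K_a(x,z)\ge c_RN^{-d/2}$ whenever $|z-T_ax|\le RN^{-1/2}$.
\item[(b)] There is $n_1=\Theta(\log N)$ such that $\max_{a,x,y}\|K_a^{n_1}(x,\cdot)-K_a^{n_1}(y,\cdot)\|_{\rm TV}=o(1)$.
\item[(c)] Suppose a controller chooses actions from the state and a periodic clock. Its stationary state-action law, averaged over the clock, is that of a policy. It is also a convex combination of those of deterministic policies.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the first $d$ coordinates on $\Delta$. An agent with transition probabilities $p_j$ has a characteristic function $\phi$ satisfying
\[
1-|\phi(\omega)|^2=\sum_{i,j}p_ip_j\big(1-\cos(\omega_i-\omega_j)\big),\qquad\omega_{d+1}=0.
\]
The $p_j$ are bounded below, so $|\phi(\omega)|\le e^{-c\|\omega\|^2}$ on $[-\pi,\pi]^d$. Apply Fourier inversion and rescale $\omega$ by $\sqrt N$. Taylor expansion and dominated convergence give, uniformly in $a,x,z$,
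\begin{equation}\label{eq:llt}
N^{d/2}K_a(x,z)=\varphi_{a,x}\big(\sqrt N(z-T_ax)\big)+o(1).
\end{equation}
Here $\varphi_{a,x}$ is the centered Gaussian density whose covariance is the average of the agents' covariances. This matrix is continuous in $x$ and has eigenvalues in $[c,C]$. Both bounds follow.

(b) Pair the agents of two populations $x,y$ so that all but $CN|x-y|$ pairs share a state. Couple the moves within each pair maximally, independently across pairs. The expected number of pairs that differ afterwards is at most $CN|x-y|$. Thus $X'-Y'$ has mean $T_ax-T_ay$ and variance at most $C|x-y|/N$, and
\[
\EE|X'-Y'|\le\rho|x-y|+C\sqrt{|x-y|/N}\le\tfrac{1+\rho}2|x-y|+C'/N.
\]
After $C\log N$ steps, the distance is at most $N^{-2/3}$ with probability $1-o(1)$. For states this close, the next-step laws are $o(1)$ apart in total variation. To see this, sum \eqref{eq:llt} over a ball of radius $RN^{-1/2}$, bound the remaining mass by $Ce^{-cR^2}$, and let $N$ and then $R$ tend to infinity.

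(c) The averaged law $\sigma$ satisfies $\sum_a\sigma(z,a)=\sum_{x,a}\sigma(x,a)K_a(x,z)$. It is therefore stationary for the policy $\sigma(a|x)$. In a finite MDP in which every policy is irreducible, the probability solutions of these equations form a polytope whose vertices come from deterministic policies \citep[Section 8.8]{puterman}.
\end{proof}

\section{Proofs in Section \ref{sec:algo}}

\begin{proof}[Proof of Proposition \ref{prop:predict}]
Let $\mathcal I$ be the invariant $\sigma$-field of the action process. Apply Birkhoff's theorem to the numerator and denominator defining $f$, each divided by $n$. The inner limit is almost surely $\PP(A_0=a|\mathcal I,W_1,\dots,W_k)$. Up to null sets, $\mathcal I\subseteq\sigma(W)$, so martingale convergence gives $f(a|W)=\PP(A_0=a|W)$. Since $X_0=\Pi(W)$, this equals $\pi(a|X_0)$.

If $\pi$ is deterministic, then $A_0$ is a function of $W$, and the action process has entropy rate zero. Time reversal preserves block entropies, so $H(W_{k+1}|W_1,\dots,W_k)\to0$. Approximating these conditional laws by positive rational ones gives $\mu_k\in\mathcal M$, of order $k$, with
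\[
\EE\big[-\log\mu_k(W_{k+1}|W_1,\dots,W_k)\big]\to0.
\]
By Birkhoff's theorem, $-n^{-1}\log\mu_k[W_1\cdots W_n]$ converges almost surely to some $Y_k\ge0$ with $\EE Y_k\to0$. Hence $\inf_kY_k=0$ almost surely, which implies $W\in Z$.
\end{proof}

\section{Proofs in Section \ref{sec:theory}}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{lemma}\label{lem:analytic}
Let $\Omega\subset\mathbb C$ be a convex open neighborhood of $[0,1]$, and let $b_0,b_1>0$. Let $\mathcal F$ consist of the holomorphic functions $F$ on $\Omega$ with $|F|\le b_1$ and $|F'(0)|\ge b_0$. There are $J$ and $C$ such that, for all small $\epsilon$ and all $F\in\mathcal F$, the set $\{\theta\in[0,1]:|F(\theta)|\le\epsilon\}$ is covered by $J$ intervals of length $C\epsilon^{1/J}$.
\end{lemma}

\begin{proof}
By Montel's theorem, $\mathcal F$ is compact, and it does not contain the zero function. Given $F_0\in\mathcal F$, choose a Jordan curve in $\Omega$ around $[0,1]$ on which $F_0$ does not vanish. All $F$ near $F_0$ are uniformly bounded away from zero on this curve. By Rouch\'e's theorem, they have equally many zeros inside it. Let $q_F$ be the monic polynomial with these zeros. The minimum modulus principle gives $|F|\ge c|q_F|$ on $[0,1]$. A finite cover of $\mathcal F$ makes $c$ and a bound $J$ on the degree uniform. If $|F(\theta)|\le\epsilon<c$, then $\theta$ is within $(\epsilon/c)^{1/J}$ of a root of $q_F$.
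\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Extend the chain with stationary distribution $\nu$ to a two-sided stationary trajectory. By Propositions~\ref{prop:shadow} and~\ref{prop:predict}, $X_0=\Pi(W)$, and $W$ lies almost surely in the set used to define $\pi^\dagger$. Thus $\pi^\dagger(\cdot|X_0)=f(\cdot|W)=\pi(\cdot|X_0)$. Started from $\nu$, the two policies then have the same state-action law at every time, and so the same expected value.

(ii) The mixed kernel has maps $T_a^\theta=(1-\theta)p+\theta T_a$. Write $\Pi_\theta$ for its coding map. We first extend $\Pi_\theta$ to complex $\theta$. Use the complex norm $|u+iv|=\max_\varphi|u\cos\varphi-v\sin\varphi|$, which preserves the norms of real linear maps. Fix $\rho'\in(\rho,1)$. For small $\kappa$, each $T_a$ is holomorphic and $\rho'$-Lipschitz on the complex $\kappa$-neighborhood $U$ of $\Delta$ in its affine hull. If $\theta$ is within $\tau$ of $[0,1]$, then $T_a^\theta$ maps $U$ into the $(\rho'\kappa+C\tau)$-neighborhood of $\Delta$ and is $(1+\tau)\rho'$-Lipschitz. For small $\tau$, these maps are uniform contractions of $U$. Hence $\theta\mapsto\Pi_\theta(w)$ is holomorphic and bounded on a fixed convex neighborhood of $[0,1]$, uniformly in $w$.

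For $w_1\ne w_1'$, put $\Phi_{w,w'}(\theta)=\Pi_\theta(w)-\Pi_\theta(w')$. Since $\Pi_\theta(w)=(1-\theta)p+\theta T_{w_1}\Pi_\theta(w_2w_3\cdots)$, we have, uniformly,
\[
\Phi_{w,w'}(\theta)=\theta\,(T_{w_1}p-T_{w_1'}p)+O(\theta^2).
\]
This proves separation for small $\theta$. It also shows that some coordinate of each $\Phi_{w,w'}$ lies in one fixed family $\mathcal F$ as in Lemma~\ref{lem:analytic}.

Suppose $\Pi_\theta(w)=\Pi_\theta(w')$ for some $\theta\in(0,1]$ and distinct $w,w'\in Z$. The maps are injective and $Z$ is preserved by deleting symbols, so we may assume $w_1\ne w_1'$. Fix $\beta>0$ and two sets of the form $Z(\mu,\beta,n_0)$, and consider the parameters that arise from $w,w'$ in these sets. For large $n$, there are at most $e^{2\beta n}$ pairs of prefixes of length $n$. Extend each pair arbitrarily to sequences $v,v'$. Every parameter under consideration satisfies $|\Phi_{v,v'}(\theta)|\le2\rho^n$ for one of these pairs.

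By Lemma~\ref{lem:analytic}, these parameters are covered by $Je^{2\beta n}$ intervals of length $C\rho^{n/J}$. Their Hausdorff dimension is thus at most $2\beta J/\log(1/\rho)$. A countable union gives the same bound for the whole exceptional set. Now let $\beta\to0$.

(iii) Let $p$ be uniform. Almost every kernel is positive. The determinant of each transition matrix, and each difference $T_ap-T_bp$ with $a\ne b$, is a nonzero polynomial in the kernel. So almost every kernel satisfies Assumption~\ref{ass} and the hypothesis of (ii). The non-decodable kernels form the projection of a Borel set of triples $(P,w,w')$, which is Lebesgue measurable. By (ii), this set meets almost every ray from the constant kernel $p$ in a null set. Integration in polar coordinates finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}[Upper bound]
Fix $r$ and $\pi^*$. In the limit, let $Q^*(x,a)=(1-\gamma)r(x,a)+\gamma V^*(T_ax)$ and $G=V^*-Q^*$. Value iteration preserves $1$-Lipschitz functions, so $G$ is $2$-Lipschitz in $x$. Let $G_N$ be the analogous gap function with $N$ agents. The two Bellman operators differ by $O(N^{-1/2})$ on $1$-Lipschitz functions, so $|G_N-G|\le CN^{-1/2}$ on $\Delta_N$.

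Run $\pi^*$ in stationarity at negative times, and run $\pi_N^\dagger$ from time $0$. Then $G_N(X_t,A_t)=0$ for $t<0$, and telescoping gives
\begin{equation}\label{eq:pdl}
\cL(\pi^*)-\cL(\pi_N^\dagger)=\EE\sum_{t\ge0}\gamma^tG_N(X_t,A_t).
\end{equation}
Let $k,n$ be as in Algorithm~\ref{alg}. By \eqref{eq:shadow}, with probability at least $1-N^{-1}$, we have $|X_t-x_t|\le N^{-1/3}$ for all $|t|\le n$. We work on this event.

Fix $0\le t\le n$. For every word $u$, contraction gives $|\widehat T_u(p)-T_u(p)|\le N^{-1/3}/(1-\rho)$. Comparing the decoded word $u$ with the true last $k$ actions shows that $T_u\Lambda$ lies within $CN^{-1/3}$ of $x_t$. Since $\lambda^{2n}\ge N^{-1/4}$, \eqref{eq:sep} shows that the first $2n$ symbols of $u$ are correct. Hence $|\widehat x_j-x_{t-j}|\le\rho^n+CN^{-1/3}$ for $0\le j\le n$.

Put $e_t=\min_{1\le j\le n}|x_t-x_{t-j}|$. The lag $j_t$ chosen by the algorithm satisfies
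\[
A_t=A_{t-j_t},\qquad|x_t-x_{t-j_t}|\le e_t+N^{-c}.
\]
The same map is applied to both points, so
\[
e_{t+1}\le\rho(e_t+N^{-c}),\qquad G(x_t,A_t)\le G(x_{t-j_t},A_{t-j_t})+2(e_t+N^{-c}).
\]
For $-n\le t<0$, we have $G(x_t,A_t)\le CN^{-1/3}$. By induction, for $0\le t\le n$,
\[
G(x_t,A_t)\le CN^{-1/3}+2\sum_{i=0}^t(e_i+N^{-c})\le Ce_0+N^{-c'}.
\]
The terms of \eqref{eq:pdl} with $t>n$ contribute $O(\gamma^n)$. So the gap is at most $C\,\EE e_0+N^{-c''}$.

Among the times $-n,\dots,0$, those with $e_t>\epsilon$ give points of $\Lambda$ at pairwise distance greater than $\epsilon$. There are at most $M(\epsilon)$ of them. Since $(x_t)_{t\le0}$ is stationary, $\PP(e_0>\epsilon)\le M(\epsilon)/(n+1)$. Integrating over $\epsilon$ proves the bound, because the integral in the theorem is at least $1/\log N$ and absorbs $N^{-c''}$.

If the population is infinite and $X_t$ is the empirical distribution of $N$ sampled agents, the same argument applies. Hoeffding's inequality replaces \eqref{eq:shadow}, and $G(x_t,A_t)$ appears directly in \eqref{eq:pdl}.
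\end{proof}

\begin{proof}[Lower bound]
Fix $\epsilon\in[1/\log N,1/2]$ and two actions, named $0$ and $1$. Let $o$ be the fixed point of $T_0$, and put
\[
\kappa=\tfrac18\epsilon\lambda\min\{\lambda,g\},\qquad\ell=\Big\lceil\frac{\log(1/\kappa)}{\log(1/\rho)}\Big\rceil,\qquad h=\frac{\kappa}{2\ell}.
\]
Distinct sets $T_{ab}\Lambda$ are at distance at least $8\kappa$. The set $T_{10}\Lambda$ contains $M(\epsilon)$ points $y_i$ at pairwise distance at least $8\kappa$.

\emph{Step 1: test points that can be visited one at a time.} For each $i$, some noiseless path $o=x_0^i,\dots,x_\ell^i$ ends within $\kappa$ of $y_i$. The quantity $\min\{2\kappa,\min_{j\le t}|x_j^i-y_i|\}$ falls from $2\kappa$ to at most $\kappa$ along this path. At some step it falls by at least $\kappa/\ell=2h$. Stop the path at this step, and call its endpoint $z_i$. Then $|z_i-y_i|<2\kappa$, and all earlier points of the path are at least $2h$ from $z_i$.

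The balls $B(z_j,2h)$ are disjoint. Draw an arrow $i\to j$ if a nonterminal point of path $i$ lies in $B(z_j,2h)$. There are no loops, and each out-degree is at most $\ell$. Tur\'an's theorem gives an independent set $I$ with $|I|\ge M(\epsilon)/(2\ell+1)$.

\emph{Step 2: rewards and optimal policies.} For $b\in\{0,1\}^I$, define the $1$-Lipschitz reward
\[
r_b(x,a)=-\sum_{i\in I}(h-|x-z_i|)_+\,\mathbf 1\{a\ne b_i\}.
\]
Its optimal value is zero. Choose $\ell'=O(\ell)$ with $\rho^{\ell'}\le h/4$, and take $n_1$ from Lemma~\ref{lem:basic}(b). For large $N$, we have $n_1\ge\ell'$. Consider the following periodic script. First play $n_1+1$ zeros. Then, for each $i\in I$ in turn, play the actions of path $i$, then $b_i$, then $\ell'$ zeros. The period $L$ does not depend on $b$, and $L\le C(\log N+|I|\ell)$.

The controller follows this script, except that it plays $b_j$ whenever the state lies in $B(z_j,h)$ with $j\in I$. It never incurs a cost. By Lemma~\ref{lem:basic}(c), its stationary state law is $\nu^*$ for some optimal policy of $r_b$.

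\emph{Step 3: the script is followed.} Condition on a period starting at time $0$. Both $L$ and $1/h$ are bounded by powers of $\log N$. By \eqref{eq:shadow}, with probability $1-o(1)$, we have $|X_t-x_t|\le h/4$ throughout the period. Here and below, $o(1)$ is uniform in $b$ and $\epsilon$.

On this event, $X_t\in B(z_j,h)$ forces $x_t\in T_{10}\Lambda$, that is, $(A_{t-1},A_{t-2})=(1,0)$. So the state cannot lie in a test ball just after a zero, or at two consecutive times. In particular, $A_1=\dots=A_{n_1}=0$. After $\ell'$ zeros, $x_t$ is within $h/4$ of $o$. The state then stays within $h/2$ of the next scripted path, say path $i$. By Step 1, it avoids all test balls until it arrives within $h/2$ of $z_i$. There it plays $b_i$, and the following zeros are not overridden. By induction, the script is followed from time $1$ to the end of the period.

\emph{Step 4: the next label has been forgotten.} Couple the process from time $1$ with one that follows the script without exceptions, and apply Lemma~\ref{lem:basic}(b) to the initial zeros. The law of the state at the $i$-th test is then within $o(1)$, in total variation, of a law $\zeta_i$ that depends only on the labels preceding $i$ in the script. Since $r_b\le0$, every policy $\pi$ loses at least its expected first-step cost:
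\[
\cL(\pi^*)-\cL(\pi)\ge(1-\gamma)\frac{h}{2L}\sum_{i\in I}\Big(\EE_{X\sim\zeta_i}[1-\pi(b_i|X)]-o(1)\Big).
\]
For uniformly random $b$, each expectation averages to at least $1/2$. Hence some $b$ gives a gap of at least
\[
\frac{ch|I|}{L}\ge\frac{c'\epsilon}{\ell^2}\min\Big\{1,\frac{M(\epsilon)}{\log N}\Big\}.
\]
As $\ell=O(\log(1/\epsilon))$, this is the stated bound.
\end{proof}

For the exponents, insert $M(\epsilon)\le C\epsilon^{-D'}$ in the upper bound, for any $D'>D$ with $D'\ne1$. This gives $O((\log N)^{-1/\max\{D',1\}})$. In the lower bound, take $\epsilon=(\log N)^{-1/D}$ if $D>1$, and $\epsilon=1/2$ otherwise.

\subsection{Proof of Theorem \ref{thm:cover}}

Let $p_u(x)$ be the probability that $\pi$, started at $x$ in the mean-field limit, plays the word $u$. Put $p[u]=\int p_u\,d\nu^\pi$, the probability that the stationary history $W$ begins with $u$. Since $\log\pi$ is Lipschitz and the maps contract, $p_u(x)\le Cp_u(y)$ for all $u,x,y$. Consequently,
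\begin{equation}\label{eq:dist}
c\,p[u]\le p_u(x)\le C\,p[u],\qquad p[uv]=\int p_v(x)p_u(T_vx)\,d\nu^\pi\ge c\,p[u]\,p[v].
\end{equation}

\begin{proof}[Proof of (i)]
Since $\Lambda$ is not a point, there are words $v,v'$ of a common length $\ell$ with $g_0=\operatorname{dist}(T_v\Lambda,T_{v'}\Lambda)>0$. Let $B$ be a ball of diameter less than $g_0\lambda^{j\ell}$. For every word $u$ of length $i\ell$ with $i<j$, the ball misses $T_{uv}\Lambda$ or $T_{uv'}\Lambda$. Reveal $W$ in blocks of length $\ell$. By \eqref{eq:dist}, each of the first $j$ blocks excludes $\Pi(W)\in B$ with conditional probability at least $c$. So $\nu^\pi(B)\le(1-c)^j$, and for some $\alpha>0$,
\begin{equation}\label{eq:frost}
\nu^\pi(B(x,\epsilon))\le C\epsilon^\alpha\quad\text{for all }x,\epsilon.
\end{equation}
For large $n$, the image under $\Pi$ of $Z(\mu,\beta,n_0)$ is covered by $e^{\beta n}$ sets of diameter $\rho^n$. It is therefore $\nu^\pi$-null when $\beta<\alpha\log(1/\rho)$. Thus $\Pi(Z)$ is $\nu^\pi$-null. By Proposition~\ref{prop:predict}, it carries every stationary distribution of a deterministic policy.
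\end{proof}

Part (i) also holds when the regular policy sees a tagged agent, as the MF-PPO actor does. Comparing probabilities along each path of that agent gives $p_u(s,x)\le Cp_u(s',y)$, and the rest of the proof is unchanged.

\begin{proof}[Proof of (ii)]
Every point of $\Lambda$ is $T_ay$ for some $a$ and $y\in\Lambda$. Stationarity therefore gives $m(\rho\epsilon)\ge\delta m(\epsilon)$. Put $m_N=m(N^{-1/2})$ and $\epsilon_N=N^{-1/2}\log N$. Together with \eqref{eq:frost}, we get
\begin{equation}\label{eq:m}
N^{-C}\le m_N\le N^{-c},\qquad m(3\epsilon_N)\le(\log N)^Cm_N.
\end{equation}

\emph{Step 1: comparison on balls.} We claim that, for some constant $R_0$ and all $y\in\Lambda$,
\begin{equation}\label{eq:balls}
\nu_N^\pi\big(B(y,R_0N^{-1/2})\big)\ge c\,m_N,\qquad
\nu_N^\pi\big(B(y,\epsilon_N)\big)\le C\,\nu^\pi\big(B(y,3\epsilon_N)\big).
\end{equation}
Run the $N$-agent chain for $k=\lceil\log N/\log(1/\rho)\rceil$ steps from any $x$. Let $x_t$ be the noiseless trajectory with the same start and actions, and let $E=\{\max_{t\le k}|X_t-x_t|\le\epsilon_N\}$. By Proposition~\ref{prop:shadow}, $\PP(E^c)\le Cke^{-c\log^2N}$ under any control.

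On paths that play $u$, the law under $\pi$ has density $\prod_{t<k}\pi(A_t|X_t)$ with respect to the law under which $u$ is forced. On $E$, this density is within a factor $e^{Ck\epsilon_N}\le2$ of $p_u(x)$, so it is comparable to $p[u]$. Also, $x_k$ is within $1/N$ of every point of $T_u\Lambda$.

For the first inequality, sum over the words $u$ such that $T_u\Lambda$ meets $B(y,N^{-1/2})$. Their weights $p[u]$ total at least $m_N$. When such a word is forced, $E$ holds and $X_k\in B(y,R_0N^{-1/2})$ with probability at least $1/2$, provided $R_0$ is large. For the second inequality, $E$ and $X_k\in B(y,\epsilon_N)$ together force $T_u\Lambda\subseteq B(y,3\epsilon_N)$. The probability of $E^c$ is negligible by \eqref{eq:m}. Averaging over $x\sim\nu_N^\pi$ proves \eqref{eq:balls}.

\emph{Step 2: lower bound.} Choose $y\in\Lambda$ with $\nu^\pi(B(y,3\epsilon_N))\le2m(3\epsilon_N)$, and a word $u$ of length $k$ with $y\in T_u\Lambda$. Playing $u$ periodically gives a stationary law $\nu'$ with $\nu'(B(y,\epsilon_N))\ge1/(2k)$. By Lemma~\ref{lem:basic}(c), convexity and Cauchy--Schwarz,
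\[
\cC_N(\pi)\ge\frac{\nu'(B(y,\epsilon_N))^2}{\nu_N^\pi(B(y,\epsilon_N))}\ge\frac{c}{k^2m(3\epsilon_N)}\ge\frac{(\log N)^{-C}}{m_N}.
\]

\emph{Step 3: upper bound.} Fix a policy $\pi'$, and write $\nu'=\nu_N^{\pi'}$ and $\nu=\nu_N^\pi$. Let $\Gamma$ be the set of states within $RN^{-1/2}$ of $\Lambda$. By \eqref{eq:shadow}, either stationary chain stays outside $\Gamma$ for $j$ given consecutive times with probability at most $(2e^{-cR^2})^j$. Fix $R$ so that this is at most $(\delta/2)^j$.

Each $z\in\Gamma$ is within $RN^{-1/2}$ of some $T_ay$ with $y\in\Lambda$. Consider one step with action $a$ from $B(y,R_0N^{-1/2})$. Lemma~\ref{lem:basic}(a) and \eqref{eq:balls} give $\nu(z)\ge cm_NN^{-d/2}$. They also give $\nu'(z)\le CN^{-d/2}$. Hence $\nu'/\nu\le C/m_N$ on $\Gamma$.

Now decompose according to the last visit to $\Gamma$. Consider paths $\mathbf z=(z_0,\dots,z_j)$, where $j\ge0$, with $z_0\in\Gamma$ and $z_1,\dots,z_j\notin\Gamma$. Let $q(\mathbf z)$ and $q'(\mathbf z)$ be their probabilities under the two stationary chains. Then $\nu(z)$ and $\nu'(z)$ are the sums of $q$ and $q'$ over the paths ending at $z$. The transition matrix of $\pi'$ is entrywise at most $\delta^{-1}$ times that of $\pi$, so $q'(\mathbf z)/q(\mathbf z)\le C\delta^{-j}/m_N$. By Cauchy--Schwarz,
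\[
\sum_z\frac{\nu'(z)^2}{\nu(z)}\le\sum_{\mathbf z}\frac{q'(\mathbf z)^2}{q(\mathbf z)}\le\frac C{m_N}\sum_{j\ge0}\delta^{-j}\Big(\frac\delta2\Big)^j=\frac{2C}{m_N}.
\]
The polynomial bounds on $\cC_N(\pi)$ now follow from \eqref{eq:m}.
\end{proof}

\end{document}
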